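# How Many Levels Does Multilevel Shrinkage Need? Matching Work Bounds for l_1 Penalized Least Squares with Predictive Ranks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multilevel shrinkage solvers rank the columns of a dictionary by their correlation with the residual, and work on nested sets of highly ranked columns. We determine how much such a hierarchy can save. We consider problems that shrinkage with exact support solves finishes in $K$ steps, and in which every column needed within $u$ steps ranks among the top $m(u/K)^\beta$ of the $m\ge 2K^{1+\beta}$ columns. Work is the number of column inspections divided by $m$. Solves on activated columns are free, and a column can be activated only by reaching the shrinkage threshold at a bounded iterate. In this model, the optimal worst-case work with a fixed number $L$ of levels has order $K^{1/(1+\beta+\cdots+\beta^{L-1})}$. With no limit on the levels, it has order $K^{1-\beta}$, $\log K$ or $1$ for $\beta<1$, $\beta=1$ or $\beta>1$, and a W-cycle attains it. A V-cycle, however deep and however tuned, does no better in order than two levels. The lower bounds allow randomization, unlimited memory and arbitrary selection rules.**

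## I. Introduction

A sparse representation of a signal $\mathbf y\in\mathbb R^n$ over a dictionary $A\in\mathbb R^{n\times m}$ is commonly computed by solving [2]

$$\min_{\mathbf x\in\mathbb R^m}F(\mathbf x),\qquad F(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf y\|_2^2+\mu\|\mathbf x\|_1. \tag{1}$$

Iterated shrinkage [3] and coordinate descent [4] spend most of their time on the correlations

$$c_i(\mathbf x)=\mathbf a_i^T(\mathbf y-A\mathbf x)$$

of columns, or *atoms*, whose coefficients remain zero.

Treister and Yavneh [1] reduce this cost with a multigrid-style V-cycle. They call $|c_i(\mathbf x)|$ the *likelihood* of atom $i$, and repeatedly halve the dictionary, keeping the support and the most likely atoms. They then solve the smallest problem and relax on each larger one. Their experiments show large savings. Their theory, and its extension in [5], concerns convergence and atom selection, and leaves open what the intermediate levels are worth. Working-set solvers [6], [7], [8], for comparison, alternate between the full dictionary and a single reduced one.

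Known lower bounds do not settle the matter. First-order bounds [9], [10] count full gradients, while the purpose of a hierarchy is to replace these by partial ones. The exponential examples for homotopy [11] and active-set methods [12] count steps, while a hierarchy aims to make steps cheap. We know of no earlier separation of solvers for (1) by their number of levels.

A hierarchy chosen by likelihood relies on rank to predict how soon an atom will be needed. We measure this by an exponent $\beta>0$: in a run of $K$ one-level steps, an atom needed within $u$ steps must rank in the top fraction $(u/K)^\beta$. Table I gives the optimal work on this class, in the model of Section II. Every additional level lowers the exponent, but a V-cycle cannot collect the gain beyond the second level.

| Methods | Optimal worst-case work |
|---|---|
| One level | $\Theta(K)$ |
| V-shaped, any depth and tuning | $\Theta(K^{1/(1+\beta)})$ |
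| $L$ levels | $\Theta(K^{1/(1+\beta+\cdots+\beta^{L-1})})$ |
| Unrestricted, $\beta<1$ | $\Theta(K^{1-\beta})$ |
| Unrestricted, $\beta=1$ | $\Theta(\log K)$ |
| Unrestricted, $\beta>1$ | $\Theta(1)$ |

TABLE I. Work in units of $m$ inspections, for fixed $\beta$ and $L$ and for $m\ge2K^{1+\beta}$.

Several ingredients are borrowed. Our hard problems perturb Nesterov's chain [9], and our model adapts the zero-respecting methods of [13]. W-cycles are classical [14]. Checking distant events less often is the idea behind neighbor lists [15] and hierarchical timing wheels [16], and trade-offs of a similar algebraic form arise in dynamic data structures [17] and batched bandits [18]. We hide the chain by fractal percolation [19], and the logarithmic bound charges probes to dyadic time intervals, in the spirit of [20].

## II. Shrinkage methods and their work

A shrinkage step makes a zero coefficient nonzero only if its likelihood exceeds $\mu$. Our model retains this restriction and little else. Fix $\Lambda\ge2$, and let $\mathbf x^*$ minimize (1).

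A *method* holds a set of *active* atoms, initially empty, on which all its iterates are supported. It learns about the problem only by *inspecting* atoms. An inspection of atom $i$ reveals the inner products of $\mathbf a_i$ with $\mathbf y$ and with all currently active atoms. At that moment the method may activate $i$, provided some $\mathbf x$ supported on the active atoms satisfies

$$|c_i(\mathbf x)|\ge\mu,\qquad \|A\mathbf x\|_2\le\Lambda\|A\mathbf x^*\|_2. \tag{2}$$

All other computation is free, including exact minimization over active atoms. The method may be randomized, has unlimited memory, and may know the distribution from which the problem is drawn.

Inspections are grouped into *sweeps*. A sweep of a set $\mathcal C$ inspects each member once, in an order that may be adaptive. It costs $|\mathcal C|/m$ *work-units*, charged when it starts. Thus a product with $A^T$ costs one unit, as in [1]. We distinguish three kinds of methods.

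1) An *unrestricted* method sweeps arbitrary sets, including single atoms.
2) An *$L$-level* method keeps the atoms in $L$ disjoint lists, some possibly empty. It sweeps unions of lists. After a sweep it may redistribute the swept atoms among the lists, or discard some of them permanently.
3) A *V-shaped* method sweeps the full dictionary or members of a nested family of subsets. It may replace the family only immediately after a full sweep. The number and sizes of the subsets, and the number and order of their sweeps, are arbitrary.

A hierarchy $\mathcal C_0\supseteq\cdots\supseteq\mathcal C_{L-1}$, in which a set is chosen anew only after a sweep of a larger one, gives an $L$-level method. Its lists are the successive differences and the smallest set. The support is not counted as a level, since work on it is free.

*Remark 1:* Optimality gives $F(\mathbf x)-F(\mathbf x^*)\ge\frac12\|A\mathbf x-A\mathbf x^*\|_2^2$, with equality at $\mathbf x=0$. Hence the bound in (2) holds whenever $F(\mathbf x)\le F(0)$. The model therefore covers monotone shrinkage and coordinate descent started at zero, with line searches or subspace acceleration. Step sizes may use any bound on $\|A\|$ that is valid throughout the distribution. A larger $\Lambda$ accommodates bounded extrapolation. With such relaxations, a working-set scheme like that of [7] has two levels. The V-cycle of [1] is V-shaped, because one likelihood vector determines its entire hierarchy.

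## III. A multilevel cycle for problems with predictive ranks

### A. Definition of the problem class

Our reference is the one-level iteration that selects atoms by the shrinkage threshold and then solves exactly on them. Starting from $\mathbf x^0=0$, let

$$V_t=\{i:|c_i(\mathbf x^t)|\ge\mu\},\qquad \mathbf x^{t+1}\in\arg\min\{F(\mathbf x):\operatorname{supp}(\mathbf x)\subseteq V_t\}. \tag{3}$$

The residuals, and hence the sets $V_t$, do not depend on the choice of minimizers. Since $\operatorname{supp}(\mathbf x^t)\subseteq V_t$, the iteration is monotone. Define

$$\operatorname{rank}_t(i)=\#\{i':|c_{i'}(\mathbf x^t)|\ge|c_i(\mathbf x^t)|\},\qquad N(u)=m(u/K)^\beta.$$

Throughout, $\beta>0$ and $K=2^d$ with $d\ge1$. A problem belongs to the class $\mathcal H(\beta,K)$ if $\mathbf x^K$ minimizes (1) and

$$i\in V_{t+u-1}\ \Longrightarrow\ \operatorname{rank}_t(i)\le N(u)\qquad(t\ge0,\ 1\le u\le K-t). \tag{4}$$

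*Remark 2:* Condition (4) follows from regularity of the residual path together with a margin condition. Suppose that the atoms have unit norm and that $\|A\mathbf x^{t+u}-A\mathbf x^t\|_2\le D(u/K)^{\beta_1}$. Suppose also that at each $\mathbf x^t$, for every $\eta\ge DK^{-\beta_1}$, at most $m(\eta/D)^{\beta_2}$ atoms have likelihood at least $\mu-\eta$. Then the Cauchy–Schwarz inequality gives (4) with $\beta=\beta_1\beta_2$.

### B. Definition of the cycle

Choose powers of two $K=u_0\ge u_1\ge\cdots\ge u_L=1$. A call of Algorithm 1 on level $l$ performs $u_l$ steps of (3). The first call has $l=0$, the full dictionary, and $\mathbf x=0$.

> **Algorithm 1:** $\mathbf x\leftarrow\textbf{Cycle}(l,\mathcal C,\mathbf x)$
>
> Repeat $u_l/u_{l+1}$ times:
> 1) Sweep $\mathcal C$ to compute $c_i(\mathbf x)$ for $i\in\mathcal C$.
> 2) **If** $l=L-1$, replace $\mathbf x$ by a minimizer of $F$ over the atoms $\{i\in\mathcal C:|c_i(\mathbf x)|\ge\mu\}$, which are activated during the sweep.
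> 3) **Else** let $\mathcal C'$ consist of the $\lfloor N(u_{l+1})\rfloor$ most likely atoms of $\mathcal C$, and set $\mathbf x\leftarrow\textbf{Cycle}(l+1,\mathcal C',\mathbf x)$.

We call the choice $L=d$, $u_l=K/2^l$ the *W-cycle*. For $\beta=1$ it halves the dictionary as in [1], but each call selects and processes a low-level problem twice.

### C. Work of the cycle

Put

$$\alpha_L=\frac1{1+\beta+\cdots+\beta^{L-1}},\qquad G_\beta(K)=\begin{cases}K^{1-\beta},&\beta<1,\\ \log_2K,&\beta=1,\\ 1,&\beta>1.\end{cases}$$

We also use the increasing sequence

$$v_0=0,\qquad v_{l+1}=\alpha_L+\beta v_l,\qquad\text{for which } v_L=1. \tag{5}$$

*Proposition 1: (Upper Bounds.)* Algorithm 1 is an $L$-level method that solves every problem in $\mathcal H(\beta,K)$ exactly. For suitable $u_l$ its work is at most $2LK^{\alpha_L}$, and for $L=2$ it is V-shaped. The work of the W-cycle is at most $2\sum_{l<d}2^{(1-\beta)l}=O_\beta(G_\beta(K))$.

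*Proof:* We claim that a call on level $l$, started at $\mathbf x^t$ with $t+u_l\le K$ and $\mathcal C\supseteq V_t\cup\cdots\cup V_{t+u_l-1}$, returns $\mathbf x^{t+u_l}$. For $l=L-1$ this is (3). For smaller $l$, consider a repetition that starts at $\mathbf x^{t'}$. Every atom of $V_{t'}\cup\cdots\cup V_{t'+u_{l+1}-1}$ lies in $\mathcal C$ and has rank at most $N(u_{l+1})$ by (4). It therefore lies in $\mathcal C'$, however ties are broken. The claim follows by induction.

Level $l$ is swept $K/u_{l+1}$ times, so the work is at most

$$\sum_{l=0}^{L-1}\frac K{u_{l+1}}\Big(\frac{u_l}K\Big)^\beta .$$

This gives the bound for the W-cycle. If instead $u_l$ is $K^{1-v_l}$ rounded down to a power of two, each term is at most $2K^{v_{l+1}-\beta v_l}=2K^{\alpha_L}$. Finally, each set is chosen immediately after a sweep of its parent, which gives the structural claims. ∎

## IV. Lower bounds

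One distribution of problems is hard for all three kinds of methods.

*Theorem 1: (Lower Bounds.)* For every $\beta>0$ there are $b>0$ and $K_0$ with the following property. Let $K=2^d\ge K_0$, $m\ge2K^{1+\beta}$, $\rho\in(0,1]$ and $\Lambda\ge2$. There is a distribution on problems in $\mathcal H(\beta,K)$ for which the expected work needed to activate $K/2$ atoms, in the model of Section II, is at least

- (a) $bL^{-3}K^{\alpha_L}$ for every $L$-level method;
- (b) $bK^{1/(1+\beta)}$ for every V-shaped method;
- (c) $b\,G_\beta(K)$ for every unrestricted method.

In addition, (d) every method needs at least $K/48$ sweeps in expectation.

Each problem has $m$ unit-norm atoms in dimension $n=K+O(\rho^{-2}\log m)$, mutual coherence below $\rho$, and a unique minimizer, whose support $S$ has size $K$. If $\rho=1$, then $A_S^TA_S$ has condition number $\Theta(K^2)$, and activating $K/2$ atoms is necessary to halve the initial error $F(0)-F(\mathbf x^*)$.

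A run that never activates $K/2$ atoms is assigned infinite cost.

### A. A dictionary with prescribed likelihoods

We call atoms $1,\dots,K$ *true* and the others *decoys*. The next lemma makes the true atoms become eligible one at a time, and lets us prescribe the ranking of the remaining atoms at every step.

*Lemma 1: (Prescribed Likelihoods.)* Let $\mu=1$, and let $\sigma>0$ be sufficiently small in terms of $K,\rho,\Lambda$. For every table of scores $h_i(j)\in\{0,\dots,d+1\}$, where $i\le m$ and $j\le K$, there is a problem with the properties in the last paragraph of Theorem 1 such that:

(i) Iteration (3) reaches the minimizer at step $K$, and for $0\le t<K$,

$$c_i(\mathbf x^t)\ \begin{cases}=1,&i\le t,\\ >1,&i=t+1,\\ =1-\sigma+\sigma^2h_i(t+1)\in(0,1),&i\ge t+2.\end{cases} \tag{6}$$

(ii) If the active atoms lie in $\{1,\dots,j-1\}$, where $j\le K$, then no atom $i>j$ can be activated.

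(iii) For $i>j$, the inner products of $\mathbf a_i$ with $\mathbf y,\mathbf a_1,\dots,\mathbf a_{j-1}$ are determined by $h_i(1),\dots,h_i(j)$ and $\mathbf a_1,\dots,\mathbf a_{j-1}$, through a formula that does not depend on $i$. For a true atom $j$, both $\mathbf a_j$ and $\mathbf a_j^T\mathbf y$ are determined by $j$ and $h_j(1),\dots,h_j(j-1)$.

*Proof:* Set $h_i(K+1)=0$, and for $1\le k\le K$ put

$$z_k=\rho^{k-1},\qquad p_i(k)=\sigma^2\,\frac{h_i(k)-h_i(k+1)}{z_k}.$$

Write $\mathbf z^t=\sum_{k\le t}z_k\mathbf e_k$, $\mathbf z=\mathbf z^K$ and $\mathbf p_i=\sum_{k\le K}p_i(k)\mathbf e_k$. All limits below are as $\sigma\to0$, and are uniform over the tables.

The true atoms are $\mathbf a_1=\mathbf e_1$ and

$$\mathbf a_j=\sum_{k\le j-2}p_j(k)\mathbf e_k-g_j\mathbf e_{j-1}+f_j\mathbf e_j\qquad(2\le j\le K),$$

where

$$g_j-\rho f_j=\frac{\sigma-\sigma^2h_j(j-1)}{z_{j-1}},\qquad f_j^2+g_j^2=1-\sum_{k\le j-2}p_j(k)^2. \tag{7}$$

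At $\sigma=0$ this line and circle cross transversally at $(f_j,g_j)=(1,\rho)/\sqrt{1+\rho^2}$. We take the nearby solution. The $K\times K$ matrix $B=[\mathbf a_1,\dots,\mathbf a_K]$ is upper triangular. It tends to a bidiagonal matrix $B_0$ with positive diagonal and negative superdiagonal.

Let $\mathbf q=B^{-T}\mathbf 1$ and $\mathbf y=\mathbf z+\mathbf q+Y\mathbf e_{K+1}$, with $Y>0$ chosen so that $\|\mathbf y\|_2=1/\sigma$. In $O(\rho^{-2}\log m)$ further coordinates, fix unit vectors $\boldsymbol\omega_i$ whose pairwise inner products are at most $\rho/2$ in absolute value. Normalized random sign vectors provide these, by Hoeffding's inequality. The decoys are

$$\mathbf a_i=\mathbf p_i+\zeta_i\mathbf e_{K+1}+\big(1-\|\mathbf p_i\|_2^2-\zeta_i^2\big)^{1/2}\boldsymbol\omega_i,\qquad \zeta_i=\frac{1-\sigma-\mathbf p_i^T\mathbf q}{Y}.$$

Here $\mathbf p_i\to0$ and $\zeta_i\to0$. All atoms have unit norm, and the limiting coherence is at most $\max\{\rho/2,\ \rho/\sqrt{1+\rho^2}\}<\rho$.

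Let $\mathbf x^t=B^{-1}\mathbf z^t$, extended by zeros. It is supported on $\{1,\dots,t\}$. Its entries there are positive, by back substitution in $B_0$ and continuity. Its residual is $\mathbf z-\mathbf z^t+\mathbf q+Y\mathbf e_{K+1}$.

For a true atom we thus have $c_j(\mathbf x^t)=1+\mathbf a_j^T(\mathbf z-\mathbf z^t)$, which gives the first two cases of (6). For $j\ge t+2$, telescoping and (7) give

$$\mathbf a_j^T(\mathbf z-\mathbf z^t)=\sigma^2\big(h_j(t+1)-h_j(j-1)\big)-\sigma+\sigma^2h_j(j-1),$$

as required. For a decoy, telescoping gives $c_i(\mathbf x^t)=1-\sigma+\sigma^2h_i(t+1)$ for all $t\le K$.

By the optimality conditions, $\mathbf x^t$ minimizes $F$ over the first $t$ atoms. Also $V_t=\{1,\dots,t+1\}$ for $t<K$, so the $\mathbf x^t$ are the iterates (3). At $\mathbf x^K$ every decoy has likelihood below one, and $B$ is invertible. Hence $\mathbf x^K$ is the unique minimizer, and (i) holds.

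If $\mathbf x$ is supported on $\{1,\dots,j-1\}$ and $i>j$, then

$$c_i(\mathbf x)=1-\sigma+\sigma^2h_i(1)-\sum_{k<j}p_i(k)(A\mathbf x)_k. \tag{8}$$

When $\|A\mathbf x\|_2\le\Lambda\|\mathbf z\|_2$, this is $1-\sigma+O(\sigma^2)\in(0,1)$, which proves (ii). Statement (iii) follows from (7), (8) and $\mathbf a_1^T\mathbf y=2$.

Finally, $\mathbf q^T\mathbf z^t=\|\mathbf x^t\|_1$ implies $F(\mathbf x^t)-F(\mathbf x^K)=\frac12\|\mathbf z-\mathbf z^t\|_2^2$. For $\rho=1$ this equals $(K-t)/2$. By (ii) the active atoms always form an initial segment, so halving the error requires $K/2$ of them. In this case $1\le\|B_0\|_2\le2$, and every entry of $B_0^{-1}$ on or above the diagonal is $1$ or $\sqrt2$. Thus $\|B_0^{-1}\|_2=\Theta(K)$, which gives the condition number. ∎

### B. Choosing the scores

A *block of scale $k$*, for $0\le k\le d$, is an interval $I=\{s2^k+1,\dots,(s+1)2^k\}\subseteq\{1,\dots,K\}$ with integer $s$. The blocks form a binary tree. The *release time* and *window* of $I$ are

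$$r(I)=\max\{1,\ \min I-|I|\},\qquad \operatorname{win}(I)=\{r(I),\dots,\max I\}.$$

The window of a block lies in that of its parent. Each $j$ lies in at most two windows of any one scale.

Give every atom an independent coin for every block. The coin of the root succeeds with probability $\gamma=2^{-\beta}/8$, and every other coin with probability $2^{-\beta}$. For true atom $j$, force the coins of all blocks containing $j$ to succeed. An atom *occupies* a block if its coins succeed on that block and on all its ancestors. Thus a decoy occupies a given block of scale $k$ with probability

$$\pi_k=\gamma(2^k/K)^\beta=\gamma N(2^k)/m.$$

Let $h_i(j)$ be the number of scales at which atom $i$ occupies a block whose window contains $j$. Apply Lemma 1, and place the atoms in the columns of $A$ in uniformly random order. The numbers $1,\dots,m$ continue to denote the roles of the atoms, which the method does not see.

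Call the outcome *good* if every block of scale $k$ is occupied by at most $2m\pi_k$ decoys, for all $k$, and every singleton block by at least $m\pi_0/4$ decoys. There are at least $m/2$ decoys, and $m\pi_0\ge2\gamma K$. Chernoff's bounds therefore give

$$\Pr(\text{not good})\le2Ke^{-m\pi_0/3}+Ke^{-m\pi_0/16}\le3Ke^{-\gamma K/8}. \tag{9}$$

This is at most $1/8$ for large $K$. The distribution in Theorem 1 is this construction conditioned on a good outcome. The probabilities below are unconditioned.

*Lemma 2: (Predictive Ranks.)* Every good outcome belongs to $\mathcal H(\beta,K)$.

*Proof:* Let $i\in V_{t+u-1}=\{1,\dots,t+u\}$. If $i\le t+1$, then $\operatorname{rank}_t(i)\le K\le N(1)/2$. Otherwise put $k=\lceil\log_2u\rceil$. Atom $i$ occupies the block of scale $k$ that contains $i$, and the window of this block contains $t+1$. The same holds at all larger scales, so $h_i(t+1)\ge d+1-k$.

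A decoy with at least this score occupies a block of scale at most $k$ whose window contains $t+1$. It therefore occupies such a block of scale exactly $k$. There are at most $4m\pi_k\le4\gamma2^\beta N(u)=N(u)/2$ such decoys. By (6), $\operatorname{rank}_t(i)\le K+N(u)/2\le N(u)$. ∎

### C. What a method can learn

True atom $1$ is *discovered* at its first inspection. True atom $j>1$ is discovered at its first inspection after the discovery of $j-1$. *Epoch $j$* consists of the inspections after the discovery of $j-1$, up to and including that of $j$. By Lemma 1(ii), only discovered atoms can be active. It suffices to bound the work $W$ of the sweeps started up to the discovery of atom $K/2$, at which point we say that the method *finishes*.

We strengthen the method as follows. An inspection in epoch $j$ tells it whether the inspected atom is true atom $j$, and shows that atom's coins on all blocks with $r(I)\le j$. These coins determine the atom's first $j$ scores. By Lemma 1(iii), the original answers can be computed from the new ones. From now on we use the new answers, and treat the method's random seed as known from the start.

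*Lemma 3: (Hidden Atoms.)* Let $j\le K/2$ and $\Gamma=32\cdot4^\beta$.

(i) If the method always finishes, then for every decoy $i$,
$$\Pr(i\text{ is inspected in epoch }j\mid i\text{ occupies }\{j\})=\tfrac12.$$

(ii) Let $1\le u\le j$, and let $U$ be a set of columns determined by the answers in epochs up to $j-u$. Then
$$\Pr(\text{good and }j\in U)\le\Gamma\,\mathbb E|U|/N(u).$$

*Proof:* Let $O_i$ be the event that decoy $i$ occupies $\{j\}$. Given $O_i$, the coin arrays of $i$ and $j$ are independent and identically distributed. Exchange the roles of their two columns, letting each column keep its coins. This preserves the conditional distribution. It changes no answer before the first inspection of one of these columns in epoch $j$. Each of the two atoms is therefore equally likely to be inspected first in that epoch. The epoch ends with the inspection of $j$, which proves (i).

The exchange also leaves $U$ unchanged, so $\Pr(j\in U,\,O_i)=\Pr(i\in U,\,O_i)$. Put $k=\lfloor\log_2u\rfloor$. The $k$ blocks of scale below $k$ that contain $j$ have release times at least $j-2^k+1>j-u$. The coins of $i$ on these blocks are independent of the event $i\in U$, and $O_i$ requires all of them to succeed. Let $Z$ be the number of decoys occupying $\{j\}$. Summing over the decoys gives

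$$\mathbb E\big[Z\,1_{j\in U}\big]\le2^{-\beta k}\,\mathbb E|U|.$$

On good outcomes $Z\ge m\pi_0/4$. Hence the probability in (ii) is at most $4\,\mathbb E|U|/(m\pi_k)$, and $m\pi_k\ge\gamma2^{-\beta}N(u)$. ∎

A coordinate descent sweep can discover several atoms if it visits them in the right order. The next lemma limits this effect, even when the order is adaptive.

*Lemma 4: (Short Sweeps.)* For $1\le t\le K/2-6$, the probability that one sweep discovers both $t$ and $t+6$ is at most $1/4$.

*Proof:* Let $j$ be the odd member of $\{t+2,t+3\}$, and consider the pairs $(j,j+1)$ and $(j+2,j+3)$. The two singleton blocks of each pair are siblings, and are released after epoch $t$. To *flip* a pair, exchange the roles of its two columns, and in each of these columns exchange the coins of the two singleton blocks. The two flips commute and preserve the distribution. They partition the outcomes into orbits of four equally likely members.

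If one sweep discovers both $t$ and $t+6$, each of the four atoms is discovered at its first inspection after epoch $t$. So in each pair the lower-numbered atom is inspected first. Two distinct outcomes in an orbit give the same run until the first inspection, after epoch $t$, of a column from a pair on which they differ. In one of the two outcomes this column holds the higher-numbered atom of its pair. Thus at most one outcome in each orbit has the stated property. ∎

Let $w_j$ be the total size of the sweeps that start in epoch $j$. Write $\bar w_j=\mathbb E[w_j1_{\rm good}]$ and $\bar W=\mathbb E[W1_{\rm good}]$. Then

$$\frac1m\sum_{j\le K/2}\bar w_j\le\bar W\le\mathbb E[W\mid\text{good}].$$

We may assume that the method finishes almost surely on good outcomes, since otherwise its expected cost is infinite.

### D. Methods with L levels

The idea is that an atom needed far in the future must lie in a large list, and a cheap method cannot sweep that list soon. Each time scale therefore uses up one list.

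*Proof of Theorem 1(a):* Put $M=K/8$, $u_l=\lceil M^{1-v_l}\rceil$ and $\theta=1/(8\Gamma L^2)$, with $v_l$ as in (5). Fix $1\le t\le K/4$, and let $j_l=t+6+u_l$. For large $K$ all $j_l\le K/2$.

Let $\tau$ be the moment at which the sweep that discovers $t$ has ended and its atoms have been redistributed. If $\tau$ precedes the discovery of $t+6$, let $U_l$ be the union of the lists that have fewer than $\theta N(u_l)$ members at time $\tau$. Otherwise let $U_l$ be empty. This set is determined by the answers in epochs up to $j_l-u_l$, and $|U_l|\le L\theta N(u_l)$. Lemma 3(ii) gives

$$\sum_{l<L}\Pr(\text{good and }j_l\in U_l)\le\Gamma L^2\theta=1/8.$$

By (9) and Lemma 4, with probability at least $1/2$ the outcome is good, $\tau$ precedes the discovery of $t+6$, and $j_l\notin U_l$ for all $l<L$. Assume these three events.

Let $\mathcal S_l$ be the set of lists that take part in sweeps starting after $\tau$ and no later than epoch $j_l$. Then

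$$\mathcal S_0\supseteq\mathcal S_1\supseteq\cdots\supseteq\mathcal S_L\ne\emptyset.$$

There are only $L$ lists, so $\mathcal S_l=\mathcal S_{l+1}$ for some $l<L$. Atom $j_l$ has not been discarded at time $\tau$, since the method finishes. The list that holds it belongs to $\mathcal S_l$, and hence to $\mathcal S_{l+1}$. This list has at least $\theta N(u_l)$ members, and loses none before its next sweep. Consequently $\sum_{j=t+1}^{j_{l+1}}w_j\ge\theta N(u_l)$. Taking expectations,

$$\sum_{l<L}\frac1{N(u_l)}\sum_{j=t+1}^{t+6+u_{l+1}}\bar w_j\ge\frac\theta2.$$

Now sum over $t$. For each $l$, a given $\bar w_j$ appears at most $7u_{l+1}$ times, so

$$7m\bar W\sum_{l<L}\frac{u_{l+1}}{N(u_l)}\ge\theta M.$$

We have $u_{l+1}\le2M^{1-v_{l+1}}$ and $N(u_l)\ge m8^{-\beta}M^{-\beta v_l}$. By (5), each ratio in the sum is at most $2\cdot8^\beta M^{1-\alpha_L}/m$. Therefore

$$\bar W\ge\frac{\theta M^{\alpha_L}}{14\cdot8^\beta L}\ge bL^{-3}K^{\alpha_L}.\qquad∎$$

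### E. V-shaped methods

*Proof of Theorem 1(b):* Put $u=\lceil K^{\beta/(1+\beta)}\rceil$ and $\theta=1/(8\Gamma)$. Fix $1\le t\le K/4$ and let $j^*=t+u+6$, which is at most $K/2$ for large $K$.

Let $\tau$ be the end of the sweep that discovers $t$, after any replacement of the nested family. Let $U$ be the largest member of the family at time $\tau$ that has fewer than $\theta N(u)$ atoms. Take $U$ empty if there is none, or if $\tau$ does not precede the discovery of $t+6$.

By (9), Lemma 3(ii) and two applications of Lemma 4, the following hold together with probability at least $1/4$:

- the outcome is good, and $j^*\notin U$;
- atoms $t$ and $t+6$ are discovered in different sweeps;
- atoms $t+u$ and $j^*$ are discovered in different sweeps.

On this event, suppose that no full sweep starts in epochs $t+1,\dots,j^*$. Then the family is unchanged when $j^*$ is discovered. The sweep that discovers it has at least $\theta N(u)$ atoms, and starts after epoch $t+u$. Accounting for both possibilities,

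$$\frac1m\sum_{j=t+1}^{t+u+6}\bar w_j+\frac1{\theta N(u)}\sum_{j=t+u+1}^{t+u+6}\bar w_j\ge\frac14.$$

Summing over $t$ gives

$$\bar W\big(u+6+6\theta^{-1}(K/u)^\beta\big)\ge K/16.$$

The factor in parentheses is $O_\beta(K^{\beta/(1+\beta)})$. ∎

*Proof of Theorem 1(d):* For each $1\le t\le K/4$, with probability at least $1/2$ the outcome is good and a sweep starts in one of the epochs $t+1,\dots,t+6$. Summing over $t$ counts each sweep at most six times. ∎

*Corollary 1:* Let $m\ge2K^{1+\beta}$ be bounded by a polynomial in $K$. Consider the V-cycle of [1], with a fixed number of monotone one-sweep relaxations per level as in Remark 1, started at zero or by the full multilevel cycle of [1]. On the problems of Theorem 1 with $\rho=1$, it needs $\Omega(K/\log K)$ cycles in expectation to halve the initial error.

*Proof:* Its lowest level is either the support, which needs no inspections, or a set of bounded size. In the second case that level can be simulated with a bounded number of sweeps, because new sweeps are needed only when one of its atoms is activated. Hence a V-cycle uses $O(\log m)$ sweeps, and the initialization uses $O(\log^2m)$. Apply Theorem 1(d). ∎

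### F. Unrestricted methods

*Proof of Theorem 1(c):* Modify the method so that it continues with full sweeps once it has stopped or has spent $K$ work-units. Every full sweep discovers an atom. The modified method therefore always finishes, with work $W'\le\min\{2K,2W\}$. Hence

$$\bar W\ge\tfrac12\mathbb EW'-K\Pr(\text{not good}).$$

The last term tends to zero by (9), so it suffices to bound $\mathbb EW'$.

*Case $\beta<1$.* By Lemma 3(i), each decoy is inspected in each of the $K/2$ epochs with probability at least $\pi_0/2$. Thus $\mathbb EW'\ge K\pi_0/8=\gamma K^{1-\beta}/8$.

*Case $\beta>1$.* Whether a decoy is ever inspected is independent of its own coins. By Lemma 3(i) this event has probability at least $1/2$, so $\mathbb EW'\ge1/4$.

*Case $\beta=1$.* Now $\pi_k=2^k/(16K)$, and the coins of a decoy below the root are fair. Fix a decoy $i$, and consider the blocks

$$I=\{2s2^k+1,\dots,(2s+1)2^k\},\qquad 0\le k\le d-3,\quad 1\le s<K/2^{k+2}. \tag{10}$$

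They lie in $\{1,\dots,K/2\}$. At scale $k$ there are at least $K/2^{k+3}$ of them, their windows are disjoint, and $r(I)-1$ is an odd multiple of $2^k$.

Let $D_I$ be the event that $i$ is inspected in an epoch belonging to $\operatorname{win}(I)$. If $D_I$ occurs and $i$ occupies $I$, we *charge* $I$ to the first such inspection. The event $D_I$ is decided before any coin of $i$ on a proper sub-block of $I$ is shown. So for any $j\in I$, Lemma 3(i) gives

$$\Pr(D_I\mid i\text{ occupies }I)=\Pr(D_I\mid i\text{ occupies }\{j\})\ge\tfrac12.$$

The expected number of charges is therefore at least

$$\sum_{k=0}^{d-3}\frac K{2^{k+3}}\cdot\frac{\pi_k}2=\frac{d-2}{256}. \tag{11}$$

We next show that each inspection receives at most three charges in conditional expectation. Condition on the column order and on the history before an inspection of $i$ in epoch $t$. Let $t'$ be the epoch of the previous inspection of $i$, or zero if there was none. The coins of $i$ released after $t'$ are still independent, with their original distributions.

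A block $I$ from (10) can be charged to this inspection only if $t'<r(I)\le t\le\max I$. These candidate blocks have distinct scales. If there are at most two, the claim is clear. Otherwise, let $k^*$ be the second largest of their scales. The release times of the two largest candidates lie in $(t',t]$ and differ by a nonzero multiple of $2^{k^*}$. Hence $t-t'>2^{k^*}$.

Consider a candidate of scale $k<k^*$. Each block $J$ that contains it and has scale below $k^*$ satisfies

$$r(J)\ge\max J-2|J|+1\ge t-2^{k^*}+1>t'.$$

To occupy the candidate, $i$ must therefore succeed on $k^*-k$ unseen fair coins. The expected number of charges is at most $2+\sum_{k<k^*}2^{k-k^*}\le3$, as claimed.

By (11), each decoy is inspected at least $(d-2)/768$ times in expectation. Thus $\mathbb EW'\ge(d-2)/1536$. This completes the proof of Theorem 1. ∎

### G. Discussion

Proposition 1 and Theorem 1 together give Table I. On the hard problems, the free solves conceal no significant cost in the upper bounds. Each solve appends one column to a linear system with known signs, which takes $O(nK)$ operations by updating a Cholesky factor. Since $N(1)\ge2K$, this is at most a constant times the cost of the preceding sweep.

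The case $\beta=\rho=1$ has a multigrid reading. Let $\kappa=\Theta(K^2)$ be the condition number of $A_S^TA_S$. The work needed to halve the error has order $\kappa^{1/2}$ with one level, $\kappa^{1/4}$ with the best V-shaped method, $\kappa^{1/(2L)}$ with $L$ levels, and $\log\kappa$ with the W-cycle. No method in the model removes the logarithm.

The selection rule of [1] works very well on these problems. For $\beta\ge1$, the $\lceil m/2\rceil$ most likely atoms at zero include the first $K/2$ true atoms, by (4). By (6), the exact solution on that set is some $\mathbf x^t$ with $t\ge K/2$. A second selection at $\mathbf x^t$ then includes every true atom. So two exact half-size corrections solve the problem, although the recursive V-cycle is as slow as Corollary 1 states. Good two-level behavior does not carry over to the V-cycle.

Small coherence, which underlies the selection guarantee in Proposition 5 of [1], does not remove the bounds for finding the support, because $\rho$ is arbitrary. For small $\rho$ the coefficients decay geometrically, and we claim the bound for halving the objective error only when $\rho=1$.

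## V. Conclusions and future research

For problems with predictive ranks, and for methods that activate atoms through the shrinkage threshold, we have found the optimal order of work for every fixed number of levels and for unlimited depth. A deep hierarchy of the kind proposed in [1] can be polynomially cheaper than every two-level method. To obtain this gain, it must reselect its low levels between full sweeps.

The lower bounds are worst-case statements, and the hard problems have small gaps between likelihoods. They do not describe the random dictionaries tested in [1], and they do not cover methods that manipulate the entries of inactive columns. Three questions remain open: whether the same bounds hold under the margin condition of Remark 2, what the exact dependence on a growing $L$ is, and whether an adaptive cycle can attain the bounds without knowing $K$ and $\beta$.
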